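\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\K}{\mathcal{K}}\newcommand{\Lpl}{\mathcal{L}}
\newcommand{\Prb}{\mathbb{P}}\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\boldsymbol{A}}\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\one}{\boldsymbol{1}}\newcommand{\zero}{\boldsymbol{0}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Multi-time Joint Law of Ages of Information in a Pushout Server with Markovian Inputs, and Negative Association for Poisson Inputs}
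\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\allowdisplaybreaks
\maketitle

\begin{abstract}
Jiang and Miyoshi obtained the joint Laplace transform of the ages of information (AoIs) of Poisson sources sharing a pushout server, with all the AoIs observed at one instant. We determine the law of the whole stationary vector-valued AoI process. For a marked Markovian arrival process and general source-dependent service times, we give a finite formula for the joint transform at any number of instants, the lags between the instants being transformed as well. Their formula is the case of one instant and one phase. For Poisson inputs, we further prove that the AoI processes of the sources are negatively associated. When packets are assigned to the sources independently at random, no other simple stationary arrival process has this property for all numbers of sources and all service times. Finally, for $K\ge2$ Poisson sources with arbitrary service time distributions, we show that the correlation matrix of the AoIs at one instant has smallest eigenvalue at least $1-(K-1)/(eK-2)$, and we identify the case of equality.
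\end{abstract}

\section{Introduction}

The \textit{age of information (AoI)} at a monitor is the time that has passed since the generation of the newest packet delivered to it. When several sources compete for one server, their AoIs depend on each other, and each of them also depends on its own past. Both kinds of dependence matter in applications. A controller may read different monitors at different times, and a specification may require every monitor to stay fresh throughout a period. The distribution of the AoIs at a single instant does not answer such questions. In this work, we study the AoIs in a multi-source pushout server as a vector-valued stochastic process.

\subsection{Related work}

The queueing analysis of the AoI goes back to \cite{KYG12}, and a general formula for its stationary distribution is given in \cite{IMTT19}. For a pushout server with several Poisson sources, the mean AoI was found in \cite{YK19} for exponential service times and in \cite{NT18} for general ones. Later studies treat probabilistic preemption \cite{DA21}, preemption depending on the elapsed service time \cite{MAUCY26}, and Markovian arrivals \cite{SDANH24}. They concern means or the distributions of individual AoIs.

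The closest work is that of Jiang and Miyoshi \cite{JM20}, which follows the exponential case in \cite{JTWY20}. Suppose that source $k\in\{1,\ldots,K\}$ is Poisson with rate $\lambda_k$ and that its service times have Laplace transform $\Lpl_{S,k}$. Put $\lambda=\sum_k\lambda_k$ and $g_k(z)=\lambda_k\Lpl_{S,k}(z+\lambda)$. Theorem~2 of \cite{JM20} states that the stationary AoIs satisfy
\begin{equation}\label{eq:JM}
 \Exp\bigl[e^{-\sum_k s_kA_k(0)}\bigr]
 =\sum_{(j_1,\ldots,j_K)}\prod_{k=1}^K
 \frac{g_{j_k}(\sigma_k)}{\sigma_k+\sum_{l\ge k}g_{j_l}(\sigma_k)},
 \qquad \sigma_k=\sum_{l\ge k}s_{j_l},
\end{equation}
where the outer sum is over all permutations. For $K=2$, they deduce that the correlation coefficient is nonpositive, and that it is at least $-1/(2(e-1))$ if the two service time distributions coincide. Abd-Elmagid and Dhillon \cite{AD22} subsequently obtained joint moment generating functions for systems driven by a finite Markov chain, with closed forms for Poisson sources and exponential service times. These joint transforms all refer to AoIs observed at a common instant.

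On the side of dependence, if the input is Poisson and all service times equal one constant, the generation times of the delivered packets form Shearer's point process on the line. Hofer-Temmel \cite[Sec.~7.1]{HT13} showed that its void events on disjoint sets are negatively correlated, and raised the question of negative association. We know of no earlier result on the negative association of AoIs.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, extends \eqref{eq:JM} from one instant to any number of instants, and so determines all the finite-dimensional distributions of the AoI process. It holds for general source-dependent service times and any marked Markovian arrival process, which covers independent phase-type renewal sources and sources modulated by a common environment.

We then describe the dependence among the AoIs for Poisson inputs.
\begin{itemize}
\item Proposition~\ref{prp:cov} gives all auto- and cross-covariance functions explicitly.
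\item Theorem~\ref{thm:NA} strengthens the nonpositive correlation of two AoIs to negative association of the $K$ sample paths. Theorem~\ref{thm:converse} shows that, with independent assignment of packets to sources, this property for all $K$ and all service times characterizes the Poisson process.
\item Proposition~\ref{prp:eig} extends the sharp constant $-1/(2(e-1))$ to unequal service time distributions and, as an eigenvalue bound, to every $K\ge2$.
\end{itemize}

We prove Theorem~\ref{thm:main} by rate conservation \cite{Miy94,BB03}. Exponential test functions of the AoIs are used in a related way in \cite{Yat20,AD22}. Ours also carry an iterated integral over the past, and each jump is evaluated from the generation time of the packet that causes it, which allows general service times. Theorem~\ref{thm:NA} rests on the van den Berg--Kesten--Reimer (BKR) inequality \cite{BK85,Rei00,AGH18}. Inequalities of this type are a known route to negative association (see \cite{BJ12}) and have been applied to marked Poisson processes \cite{vdB96}. They apply here because distinct deliveries are certified by disjoint time intervals.

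\subsection{Organization}

Section~\ref{sec:general} describes the system and proves a sample path identity. Section~\ref{sec:markov} derives the multi-time transform for Markovian inputs. Section~\ref{sec:poisson} studies the dependence for Poisson inputs, and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:conclusion} concludes the paper.

\section{General multi-source pushout server}\label{sec:general}

Let $\K=\{1,\ldots,K\}$ be the set of sources. Packets are generated at the points $\cdots<T_0\le0<T_1<\cdots$ of a point process $\Phi$. Packet $n$ has source $c_n\in\K$ and service time $S_n\in[0,\infty)$, and we put $\tau_n=T_{n+1}-T_n$.

\begin{assumption}\label{asm:general}
The marked point process $\{(T_n,c_n,S_n)\}_{n\in\Z}$ is stationary. The process $\Phi$ is almost surely simple and nonempty, and has intensity $\lambda\in(0,\infty)$.
\end{assumption}

We write $\Prb_\Phi^0$ for the Palm probability of $\Phi$. A new packet takes the server at once and pushes out any packet in service. Thus packet $n$ is \textit{delivered}, at time $T_n+S_n$, if and only if $S_n\le\tau_n$. The AoI of source $k$ is
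\begin{equation}\label{eq:AoI}
 A_k(t)=t-\sup\{T_n: c_n=k,\ S_n\le\tau_n,\ T_n+S_n\le t\},
\end{equation}
with $\sup\emptyset=-\infty$. The process $\bA(t)=(A_1(t),\ldots,A_K(t))$ is jointly stationary with the input. We write $\be_k$ for the $k$th unit vector, $\one$ for a vector of ones, and $|\bw|$ for the sum of the coordinates of $\bw\in[0,\infty)^K$.

Fix $m\ge1$, vectors $\bs_1,\ldots,\bs_m\in[0,\infty)^K$ and numbers $\theta_1,\ldots,\theta_{m-1}>0$, and set $\theta_m=0$. The \textit{$m$-time transform} is
\begin{equation}\label{eq:Lm}
 \Lpl_m=\int_{[0,\infty)^{m-1}}e^{-\sum_{i<m}\theta_ih_i}\,
 \Exp\biggl[\exp\Bigl(-\sum_{i=1}^m\bs_i\cdot\bA(-h_1-\cdots-h_{i-1})\Bigr)\biggr]
 \dd h_1\cdots\dd h_{m-1}.
\end{equation}
For $m=1$, it is $\Exp[e^{-\bs_1\cdot\bA(0)}]$. Suppose that the AoIs are finite. A fixed time is almost surely not a delivery time, so the expectation in \eqref{eq:Lm} is continuous in the lags. By the uniqueness of Laplace transforms, the functions $\Lpl_m$, $m\ge1$, therefore determine the law of $\bA$.

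Define bounded, continuous and stationary processes by $W_m(t)=1$ and
\begin{equation}\label{eq:W}
 W_i(t)=\int_{-\infty}^t e^{-\theta_i(t-u)}\,e^{-\bs_{i+1}\cdot\bA(u)}\,W_{i+1}(u)\,\dd u,
 \qquad 1\le i<m.
\end{equation}
Fubini's theorem gives $\Lpl_m=\Exp[e^{-\bs_1\cdot\bA(0)}W_1(0)]$. Given $i\in\{1,\ldots,m\}$ and $\bw=(w_1,\ldots,w_K)\in[0,\infty)^K$, we use the notation
\begin{equation}\label{eq:notation}
 H=\{k:w_k>0\},\qquad
 \bw^j=\bw+\bs_{i+1}+\cdots+\bs_j,\qquad
 z_j=\theta_j+|\bw^j|\qquad(i\le j\le m),
\end{equation}
so that $\bw^i=\bw$. Let $\varphi(x;z_i,\ldots,z_j)$ be the convolution on $[0,\infty)$ of the functions $e^{-z_ix},\ldots,e^{-z_jx}$. It is bounded by $(z_i\cdots z_{j-1})^{-1}$.

\begin{lemma}\label{lem:path}
Consider a sample path on which the AoIs are finite and $S_n\ne\tau_n$ for all $n$. Let $X(t)=e^{-\bw\cdot\bA(t)}W_i(t)$. Between deliveries,
\begin{equation}\label{eq:drift}
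 X'(t)=-z_iX(t)+e^{-\bw^{i+1}\cdot\bA(t)}W_{i+1}(t),
\end{equation}
where the last term is absent if $i=m$. If a source $k$ packet generated at time $t$ is delivered at $t+x$, the jump of $X$ at $t+x$ equals
\begin{equation}\label{eq:jump}
 Z_k(t,x)=\sum_{j=i}^m\varphi(x;z_i,\ldots,z_j)
 \Bigl(e^{-(\bw^j-w_k\be_k)\cdot\bA(t-)}-e^{-\bw^j\cdot\bA(t-)}\Bigr)W_j(t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Every AoI has unit slope between deliveries, so \eqref{eq:drift} follows by differentiating \eqref{eq:W}. For \eqref{eq:jump}, put $\bal=\bA(t-)$. No other packet is delivered in $[t,t+x]$. Hence $\bA(t+y)=\bal+y\one$ for $0\le y<x$, and
\[
 \bA((t+x)-)=\bal+x\one,\qquad \bA(t+x)=\bal+x\one-\alpha_k\be_k.
\]
For $i\le j\le m$, let $u_j(y)=e^{-\bw^j\cdot(\bal+y\one)}W_j(t+y)$, and let $u_{m+1}=0$. By \eqref{eq:W}, $u_j'=-z_ju_j+u_{j+1}$ on $(0,x)$. Solving these equations from $j=m$ downward gives
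\[
 u_i(x)=\sum_{j=i}^m\varphi(x;z_i,\ldots,z_j)\,u_j(0),
\]
which also holds for $x=0$. The values of $X$ just before and at $t+x$ are $u_i(x)$ and $e^{w_k\alpha_k}u_i(x)$. Their difference is \eqref{eq:jump}.
\end{IEEEproof}

\section{Application to Markovian inputs}\label{sec:markov}

\subsection{Marked Markovian arrival process}

We now take the input to be a marked Markovian arrival process \cite{HN98}.

\begin{assumption}\label{asm:markov}
\begin{enumerate}
\item The phase $\{J(t)\}_{t\in\R}$ is a stationary, right-continuous, irreducible Markov chain on a finite set, with generator $Q=Q_0+Q_1+\cdots+Q_K$ and stationary row vector $\pi$.
\item For $k\in\K$, the matrix $Q_k$ is nonnegative and nonzero. Its entries are the rates of the transitions, possibly to the same phase, that generate a source $k$ packet. The off-diagonal entries of $Q_0$ are the rates of the transitions that generate no packet.
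\item Given the phase process, the generation times and the sources, the service times are independent, and those of source $k$ have distribution $G_k$ on $[0,\infty)$.
\end{enumerate}
\end{assumption}

This input is ergodic and satisfies Assumption~\ref{asm:general}. Deliveries of source $k$ have intensity $\pi Q_k\int e^{Q_0x}G_k(\dd x)\one$, which is positive because $e^{Q_0x}$ is nonnegative with a positive diagonal. Hence the AoIs are almost surely finite. Also $S_n\ne\tau_n$ for all $n$ almost surely, so Lemma~\ref{lem:path} applies.

Define the matrices
\begin{equation}\label{eq:Gamma}
 \Gamma_k(z_i,\ldots,z_j)=Q_k\int_{[0,\infty)}\varphi(x;z_i,\ldots,z_j)\,e^{Q_0x}\,G_k(\dd x).
\end{equation}
They are all determined by the one-variable function $\Gamma_k(z)$. For distinct arguments, partial fractions give
\[
 \Gamma_k(z_i,\ldots,z_j)=\sum_{p=i}^j\frac{\Gamma_k(z_p)}{\prod_{q\ne p}(z_q-z_p)},
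\]
and coinciding arguments are obtained as limits. Independent Poisson sources correspond to one phase, with $Q_k=\lambda_k$ and $Q_0=-\lambda$. In that case $Q=0$ and $\Gamma_k(z)=g_k(z)$.

\begin{lemma}\label{lem:inverse}
For $z>0$ and $H\subset\K$, the matrix $M_H(z)=zI-Q+\sum_{k\in H}\Gamma_k(z)$ is invertible.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Multi-time joint Laplace transform}

The permutations in \eqref{eq:JM} will be replaced by paths in a directed multigraph whose vertices are the pairs $(i,\bw)$. In the notation \eqref{eq:notation}, the arcs leaving $(i,\bw)$ are as follows.
\[
\begin{array}{l|l|l}
 \text{one arc for} & \text{end vertex} & \text{coefficient}\\ \hline
 i<m & (i+1,\ \bw^{i+1}) & I\\
 \text{each } k\in H,\ i\le j\le m & (j,\ \bw^j-w_k\be_k) & \Gamma_k(z_i,\ldots,z_j)\\
 \text{each } k\in H,\ i<j\le m & (j,\ \bw^j) & -\Gamma_k(z_i,\ldots,z_j)
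\end{array}
\]
The only vertex without an outgoing arc is $(m,\zero)$, and $z_i>0$ at every other vertex. The \textit{weight} $\Omega(\gamma)$ of an arc $\gamma$ leaving $(i,\bw)$ is its coefficient multiplied on the right by $M_H(z_i)^{-1}$. An arc either increases $i$, or preserves $i$ and removes an element of $H$. Thus every path has fewer than $m(K+1)$ arcs.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:markov}, for all $m\ge1$, $\bs_1,\ldots,\bs_m\in[0,\infty)^K$ and $\theta_1,\ldots,\theta_{m-1}>0$, the $m$-time transform is the finite sum
\begin{equation}\label{eq:main}
 \Lpl_m=\sum_{(\gamma_1,\ldots,\gamma_r)}\pi\,\Omega(\gamma_r)\cdots\Omega(\gamma_1)\,\one
\end{equation}
over all paths from $(1,\bs_1)$ to $(m,\zero)$. Equivalently, $\Lpl_m=F_1(\bs_1)\one$, where the row vectors $F_i(\bw)$ are determined by $F_m(\zero)=\pi$ and the terminating recursion
\begin{align}\label{eq:rec}
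 F_i(\bw)\,M_H(z_i)
 &=F_{i+1}(\bw^{i+1})+\sum_{k\in H}F_i(\bw-w_k\be_k)\,\Gamma_k(z_i)\nonumber\\
 &\quad+\sum_{k\in H}\sum_{j=i+1}^m
 \bigl(F_j(\bw^j-w_k\be_k)-F_j(\bw^j)\bigr)\,\Gamma_k(z_i,\ldots,z_j).
\end{align}
The first term on the right is absent if $i=m$.
\end{theorem}

\begin{IEEEproof}
Let $Y(t)$ be the unit row vector indicating the phase $J(t)$, and define
\[
 F_i(\bw)=\Exp\bigl[e^{-\bw\cdot\bA(0)}\,W_i(0)\,Y(0)\bigr].
\]
Then $F_m(\zero)=\pi$ and $\Lpl_m=F_1(\bs_1)\one$. We show that these vectors satisfy \eqref{eq:rec}.

Let $\mathcal{F}_t$ be generated by the phases up to $t$ and the packets generated up to $t$, with their sources and service times. The process $X$ of Lemma~\ref{lem:path} is bounded and adapted. Stationarity of $XY$ and integration by parts give
\begin{equation}\label{eq:RCL}
 0=\Exp\biggl[\int_{(0,1]}X(t-)\,\dd Y(t)\biggr]+\Exp\biggl[\int_{(0,1]}Y(t)\,\dd X(t)\biggr].
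\end{equation}
This form also accounts for simultaneous jumps, which can occur when a service time is zero. Since $Y(t)-\int_0^tY(u)Q\,\dd u$ is a martingale and $X(t-)$ is predictable, the first term equals $F_i(\bw)Q$. By \eqref{eq:drift}, the continuous part of $X$ contributes $-z_iF_i(\bw)+F_{i+1}(\bw^{i+1})$ to the second term.

It remains to evaluate the jumps of $X$. By Campbell's formula, their mean contribution is unchanged if we sum over the delivered packets generated in $(0,1]$ instead of the packets delivered in $(0,1]$. By Lemma~\ref{lem:path}, source $k$ therefore contributes
\begin{align*}
 &\Exp\biggl[\sum_{n:\,T_n\in(0,1],\ c_n=k}Z_k(T_n,S_n)\,1_{\{S_n\le\tau_n\}}\,Y(T_n+S_n)\biggr]\\
 &\qquad=\Exp\biggl[\sum_{n:\,T_n\in(0,1],\ c_n=k}Z_k(T_n,S_n)\,Y(T_n)\,e^{Q_0S_n}\biggr]\\
 &\qquad=\int_0^1\!\int_{[0,\infty)}\Exp\bigl[Z_k(t,x)\,Y(t-)\bigr]\,Q_k\,e^{Q_0x}\,G_k(\dd x)\,\dd t\\
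 &\qquad=\sum_{j=i}^m\bigl(F_j(\bw^j-w_k\be_k)-F_j(\bw^j)\bigr)\,\Gamma_k(z_i,\ldots,z_j).
\end{align*}
The first equality is the strong Markov property at $T_n$. The second is the compensation formula, which applies because $Z_k(t,x)$ is bounded, adapted and left-continuous in $t$. The third uses stationarity and the almost sure absence of a jump at a fixed time. The last expression vanishes for $k\notin H$.

Substitute these terms into \eqref{eq:RCL} and collect those containing $F_i(\bw)$. This gives \eqref{eq:rec}. By Lemma~\ref{lem:inverse}, at each vertex other than $(m,\zero)$,
\[
 F_i(\bw)=\sum_{\gamma:\,(i,\bw)\to(j,\bw')}F_j(\bw')\,\Omega(\gamma).
\]
Iterating until every path has reached $(m,\zero)$ yields \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}\label{rem:JM}
Take $m=1$ and Poisson inputs. Only the second kind of arc remains. It removes one $k$ from $H$ and has weight $g_k(|\bw|)/(|\bw|+\sum_{l\in H}g_l(|\bw|))$. If all coordinates of $\bs_1$ are positive, the paths are the permutations of $\K$, and \eqref{eq:main} is \eqref{eq:JM}. A source with a zero coordinate never enters $H$. Hence the transform of any subfamily of the AoIs is \eqref{eq:JM} written for that subfamily, with the same functions $g_k$. This gives the reduction to the marginals that is discussed in \cite[Remark~4]{JM20}.
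\end{remark}

\begin{remark}
At a vertex $(i,\bw)$ reachable from $(1,\bs_1)$, each $w_k$ is the $k$th coordinate of $\bs_{l+1}+\cdots+\bs_i$ for some $0\le l\le i$. The recursion thus visits at most $m(m+1)^K$ vertices. For $m=1$, it evaluates the $K!$ terms of \eqref{eq:JM} through $2^K$ vertices.
\end{remark}

\section{Dependence in the multi-source M/G/1/1 pushout server}\label{sec:poisson}

In this section, except in Theorem~\ref{thm:converse}, the sources are independent Poisson processes with rates $\lambda_k>0$, and $G_1,\ldots,G_K$ are arbitrary. We call this the \textit{M/G/1/1 system}. Let $a_k=g_k(0)$ be the delivery rate of source $k$. Let $D_k$ have the distribution $a_k^{-1}\lambda_ke^{-\lambda x}G_k(\dd x)$ of the delay of a delivered source $k$ packet, and put $d_k=\Exp[D_k]$.

\subsection{Covariance functions}

Put $C_{lk}(h)=\Cov(A_l(0),A_k(h))$. By Remark~\ref{rem:JM}, $A_k(0)$ has Laplace transform $L_k(s)=g_k(s)/(s+g_k(s))$. This is analytic near zero, so all moments are finite. For $l\ne k$, the transform $L=\Exp[e^{-rA_l(0)-sA_k(0)}]$ satisfies
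\[
 (r+s)L=g_l(r+s)\bigl(L_k(s)-L\bigr)+g_k(r+s)\bigl(L_l(r)-L\bigr).
\]
Expanding to the second order, with $g_k'(0)=-a_kd_k$, gives
\begin{equation}\label{eq:moments}
 \Exp[A_k(0)]=\frac1{a_k},\qquad
 C_{kk}(0)=\frac{1-2a_kd_k}{a_k^2},\qquad
 C_{lk}(0)=-\frac{d_l+d_k}{a_l+a_k}\quad(l\ne k).
\end{equation}
These values appear in \cite{JM20}, the last one for $K=2$. The case $m=2$ of Theorem~\ref{thm:main} extends them to every lag.

\begin{proposition}\label{prp:cov}
In the M/G/1/1 system, for all $l,k\in\K$, possibly equal, and $h\ge0$,
\begin{equation}\label{eq:cov}
 C_{lk}(h)=C_{lk}(0)\,a_k\,\Exp[(A_k(0)-h)^+]
 -\int_0^h\Prb(A_k(0)>h-y)\,\Exp[(D_k-y)^+]\,\dd y.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Take $m=2$, $\theta_1=\theta$, $\bs_1=s\be_k$ and $\bs_2=r\be_l$, with $s>0$. Put $L=F_2(s\be_k+r\be_l)$. Since $F_1(\zero)=L_l(r)/\theta$, \eqref{eq:rec} reads
\[
 \bigl(\theta+s+g_k(\theta+s)\bigr)\Lpl_2
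 =L+g_k(\theta+s)\frac{L_l(r)}{\theta}+\Gamma_k(\theta+s,s+r)\bigl(L_l(r)-L\bigr).
\]
Subtracting $L_l(r)$ times the same identity at $r=0$, we get
\begin{align*}
 &\bigl(\theta+s+g_k(\theta+s)\bigr)\Bigl(\Lpl_2-\frac{L_k(s)L_l(r)}{\theta}\Bigr)\\
 &\qquad=\bigl(1-\Gamma_k(\theta+s,s+r)\bigr)\bigl(L-L_k(s)L_l(r)\bigr)\\
 &\qquad\quad+\bigl(\Gamma_k(\theta+s,s+r)-\Gamma_k(\theta+s,s)\bigr)L_l(r)\bigl(1-L_k(s)\bigr).
\end{align*}
Divide by $rs$ and let $r,s\downarrow0$. Dominated convergence applies because the second moments are finite. Using $\Gamma_k(\theta,r)=a_k\Exp[\int_0^{D_k}e^{-\theta y-r(D_k-y)}\dd y]$, we obtain
\[
 \bigl(\theta+g_k(\theta)\bigr)\int_0^\infty e^{-\theta h}C_{lk}(h)\,\dd h
 =C_{lk}(0)\,\frac{\theta+g_k(\theta)-a_k}{\theta}
 -\int_0^\infty e^{-\theta y}\,\Exp[(D_k-y)^+]\,\dd y.
\]
Now $1/(\theta+g_k(\theta))$ is the Laplace transform of $h\mapsto\Prb(A_k(0)>h)$, and
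\[
 1-a_k\int_0^h\Prb(A_k(0)>x)\,\dd x=a_k\Exp[(A_k(0)-h)^+].
\]
Both sides of \eqref{eq:cov} are continuous in $h$, so inversion completes the proof.
\end{IEEEproof}

\subsection{Negative association}

By \eqref{eq:moments} and \eqref{eq:cov}, the AoIs of different sources are nonpositively correlated at every lag. We now prove the stronger property of negative association, in the sense of Joag-Dev and Proschan \cite{JP83}, for whole sample paths.

Fix $b\in[0,\infty)$. For $H\subset\K$, write $\bA_H=(A_k(t):k\in H,\ 0\le t\le b)$. A \textit{functional} is a bounded measurable function of nonnegative right-continuous paths with left limits. Monotonicity refers to the pointwise order.

We use the following form of the BKR inequality \cite[Theorem~6]{AGH18}. Let $E_1,E_2\subset\R^N$ be Borel sets. Let $E_1\square E_2$ be the set of all $\omega$ for which there are disjoint sets $V_1,V_2$ of coordinates such that, for $i=1,2$, every $\omega'$ agreeing with $\omega$ on $V_i$ lies in $E_i$. Then, under any completed product probability,
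\begin{equation}\label{eq:BKR}
 \Prb(E_1\square E_2)\le\Prb(E_1)\,\Prb(E_2).
\end{equation}
No monotonicity of the events is required. By Borel isomorphism, each factor $\R$ may be replaced by any uncountable standard Borel space.

\begin{theorem}\label{thm:NA}
In the M/G/1/1 system, for any disjoint $H_1,H_2\subset\K$ and any nondecreasing functionals $f_1,f_2$,
\[
 \Cov\bigl(f_1(\bA_{H_1}),\,f_2(\bA_{H_2})\bigr)\le0.
\]
\end{theorem}

\begin{IEEEproof}
Fix $R>0$, and let $\omega$ be a finite configuration of packets generated in $(-R,b]$. Call a packet with generation time $t$ and service time $x$ \textit{good} if its interval $[t,t+x]$ lies in $(-R,b]$ and contains the generation time of no other packet. The intervals of good packets are pairwise disjoint, because one of two intersecting intervals contains the left endpoint of the other.

For $u\in[0,b]$, let $A_k^R(u)$ be the minimum of $u+R$ and of the values $u-t$ over the good source $k$ packets with $t+x\le u$. For the actual input, almost surely $A_k^R(u)=\min\{A_k(u),u+R\}$ on $[0,b]$. Since $A_k(u)\le A_k(0)+u$, the paths $\bA^R$ and $\bA$ coincide on $[0,b]$ when $R\ge\max_kA_k(0)$. By bounded convergence, it suffices to prove the assertion for $\bA^R$.

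Fix $v_1,v_2\in\R$ and put $E_i=\{\omega:f_i(\bA^R_{H_i})\le v_i\}$. Divide $(-R,b]$ into $N$ cells of equal length. The restrictions of the marked input to the cells are independent, and we regard them as the coordinates in \eqref{eq:BKR}. Let $V_i(\omega)$ be the set of cells that meet the interval of a good packet with source in $H_i$.

Suppose that $\omega\in E_i$ and that $\omega'$ agrees with $\omega$ on the cells in $V_i(\omega)$. Every good packet of $\omega$ with source in $H_i$ is then present and good in $\omega'$. Further good packets can only lower the AoIs. Hence $\bA^R_{H_i}(\omega')\le\bA^R_{H_i}(\omega)$, and so $\omega'\in E_i$. This proves
\[
 E_1\cap E_2\cap\{V_1\cap V_2=\emptyset\}\subset E_1\square E_2,
\]
and \eqref{eq:BKR} gives
\[
 \Prb(E_1\cap E_2)\le\Prb(E_1)\,\Prb(E_2)+\Prb(V_1\cap V_2\ne\emptyset).
\]
The good intervals of $\omega$ are finitely many disjoint compact sets, so $V_1(\omega)\cap V_2(\omega)=\emptyset$ for all large $N$. Letting $N\to\infty$, we obtain $\Prb(E_1\cap E_2)-\Prb(E_1)\Prb(E_2)\le0$. By Hoeffding's identity, the integral of this difference over $(v_1,v_2)\in\R^2$ is the covariance.
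\end{IEEEproof}

\begin{corollary}\label{crl:product}
In the M/G/1/1 system, let $f_1,\ldots,f_K$ be nonnegative functionals that are all nondecreasing or all nonincreasing. Then
\[
 \Exp\Bigl[\prod_kf_k(\bA_{\{k\}})\Bigr]\le\prod_k\Exp\bigl[f_k(\bA_{\{k\}})\bigr].
\]
In particular, the transform \eqref{eq:JM} is at most $\prod_kL_k(s_k)$ on $[0,\infty)^K$, and for all $t_k\in\R$ and $u_k\ge0$,
\begin{equation}\label{eq:orthant}
 \Prb\bigl(A_k(t_k)\le u_k\text{ for all }k\in\K\bigr)\le\prod_{k=1}^K\Prb\bigl(A_k(t_k)\le u_k\bigr).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Changing both signs shows that Theorem~\ref{thm:NA} also holds for two nonincreasing functionals. Products of nonnegative functionals preserve a common direction of monotonicity, so we can split off one factor at a time. For \eqref{eq:orthant}, use stationarity to shift all the $t_k$ into an interval $[0,b]$.
\end{IEEEproof}

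\begin{remark}
Let $q_k$ be the probability that $A_k$ exceeds a threshold $u_k$ somewhere in $[0,b]$, and let $q$ be the probability that this happens for at least one source. Corollary~\ref{crl:product} and the union bound give
\[
 1-\prod_k(1-q_k)\le q\le\min\Bigl\{1,\sum_kq_k\Bigr\}.
\]
The left side is at least $1-e^{-\sum_kq_k}$. Hence the two bounds differ by a factor of at most $e/(e-1)$, for every $K$, $b$ and choice of service time distributions.
\end{remark}

Theorem~\ref{thm:NA} does not extend to the other inputs of Theorem~\ref{thm:main} in general. Even its consequence \eqref{eq:orthant} singles out the Poisson process.

\begin{theorem}\label{thm:converse}
Let $\Phi$ be as in Assumption~\ref{asm:general}, and put $\overline F(x)=\Prb_\Phi^0(\tau_0\ge x)$. Given $K\ge2$ and $x_1,\ldots,x_K\ge0$ with all $\overline F(x_k)>0$, assign the packets to the sources uniformly at random, independently of each other and of $\Phi$, and give source $k$ the constant service time $x_k$. Then \eqref{eq:orthant} holds in all these systems, for all $t_k$ and $u_k$, if and only if $\Phi$ is a Poisson process.
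\end{theorem}

\begin{IEEEproof}
Sufficiency follows from Corollary~\ref{crl:product}. For necessity, fix $K\ge2$ and define a measure on $O=\{t_1<\cdots<t_K\}$ by
\[
 \mu(B)=\Exp\Bigl[\sum_{n\in\Z}1_B(T_{n+1},\ldots,T_{n+K})\Bigr].
\]
Consider a box $B=\prod_k[r_k,r_k+\varepsilon]$ with $x_k:=r_{k+1}-r_k-\varepsilon>0$ for $k<K$, and set $x_K=0$. We claim that
\begin{equation}\label{eq:box}
 \mu(B)\le(\lambda\varepsilon)^K\prod_{k<K}\overline F(x_k).
\end{equation}
A vector of consecutive points in $B$ has its $k$th gap at least $x_k$. So $\mu(B)=0$ if some $\overline F(x_k)$ vanishes. Otherwise, use the $x_k$ as service times and put
\[
 E_k=\{A_k(r_k+\varepsilon+x_k)\le\varepsilon+x_k\}.
\]
By \eqref{eq:AoI}, $E_k$ occurs exactly when a source $k$ packet generated in $[r_k,r_k+\varepsilon]$ is delivered. Campbell's formula gives $\Prb(E_k)\le\lambda\varepsilon\overline F(x_k)/K$.

At most one vector of consecutive points lies in $B$, since its first entry must be the last point of $\Phi$ in $[r_1,r_1+\varepsilon]$. Such a vector therefore exists with probability $\mu(B)$. Given $\Phi$, its sources are $1,\ldots,K$ in this order with probability $K^{-K}$, and then all the $E_k$ occur. By \eqref{eq:orthant}, $K^{-K}\mu(B)\le\prod_k\Prb(E_k)$, which proves \eqref{eq:box}.

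Let $\psi\ge0$ be continuous with compact support in $O$. For small $\varepsilon$, \eqref{eq:box} applies to every box of the $\varepsilon$-grid that meets the support. At any point $t$ of such a box, $\overline F(x_k)\le\overline F(t_{k+1}-t_k-2\varepsilon)$. Summing over the boxes, letting $\varepsilon\downarrow0$ and using the left continuity of $\overline F$, we get
\[
 \int\psi\,\dd\mu\le\lambda^K\int\psi(t)\prod_{k<K}\overline F(t_{k+1}-t_k)\,\dd t.
\]
In the coordinates given by $t_1$ and the gaps, Campbell's formula identifies $\mu$ as the product of $\lambda\,\dd t_1$ and the Palm distribution of $(\tau_0,\ldots,\tau_{K-2})$. Hence this distribution is dominated, as a measure on $(0,\infty)^{K-1}$, by $\prod_{k<K}\lambda\overline F(y_k)\,\dd y_k$.

The dominating measure has total mass one, because the Palm mean of $\tau_0$ is $1/\lambda$. The two measures are therefore equal. As $K$ is arbitrary and the gaps are stationary under $\Prb_\Phi^0$, they are independent with density $\lambda\overline F$. Thus $\overline F(x)=\lambda\int_x^\infty\overline F(y)\,\dd y$, which forces $\overline F(x)=e^{-\lambda x}$. By the Palm inversion formula \cite{BB03}, $\Phi$ is Poisson.
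\end{IEEEproof}

\subsection{Correlation matrix in the $K$-source system}

We finally bound the strength of the negative correlation. Put
\[
 \rho_K=\frac{K-1}{eK-2}<\frac1e.
\]

\begin{proposition}\label{prp:eig}
Consider the M/G/1/1 system with $K\ge2$.
\begin{enumerate}
\item The smallest eigenvalue of the correlation matrix of $(A_1(0),\ldots,A_K(0))$ is at least $1-\rho_K$. Equality holds if and only if $\lambda_k=\lambda/K$ and $G_k$ is concentrated at $1/\lambda$ for every $k$.
\item For any $t_1,\ldots,t_K\in\R$, the smallest eigenvalue of the correlation matrix of $(A_1(t_1),\ldots,A_K(t_K))$ is at least $1-(1+e^{-1})\rho_K$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Rescale time so that $\lambda=1$, and write $\rho=\rho_K$.

1) Jensen's inequality gives $e^{d_k}\le\Exp[e^{D_k}]=\lambda_k/a_k$. Hence, for $l\ne k$ and $d=(d_l+d_k)/2$,
\begin{equation}\label{eq:num}
 -a_la_kC_{lk}(0)=\frac{2a_la_k}{a_l+a_k}\,d
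 \le\sqrt{a_la_k}\,d\le\sqrt{\lambda_l\lambda_k}\,d\,e^{-d}\le\frac{\sqrt{\lambda_l\lambda_k}}{e}.
\end{equation}
Moreover,
\begin{equation}\label{eq:den}
 a_k^2C_{kk}(0)=1-2\lambda_k\int xe^{-x}\,G_k(\dd x)\ge\frac{e-2\lambda_k}{e},
\end{equation}
with equality if and only if $G_k$ is concentrated at $1$. Write the correlation matrix as $I-N$, and put $y_k=\sqrt{\lambda_k/(e-2\lambda_k)}$. Then $N_{kk}=0$, and \eqref{eq:num} and \eqref{eq:den} give $0\le N_{lk}\le y_ly_k$.

Since $0<\rho<1/2$, the function $p\mapsto p/(\rho e+(1-2\rho)p)$ is strictly concave on $[0,1]$. Therefore
\begin{equation}\label{eq:concave}
 \sum_k\frac{y_k^2}{\rho+y_k^2}
 =\sum_k\frac{\lambda_k}{\rho e+(1-2\rho)\lambda_k}
 \le\frac{K}{\rho(eK-2)+1}=1.
\end{equation}
For $\xi\in\R^K$, the Cauchy--Schwarz inequality and \eqref{eq:concave} give $(\sum_ky_k|\xi_k|)^2\le\sum_k(\rho+y_k^2)\xi_k^2$. It follows that
\begin{equation}\label{eq:quad}
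 \xi^{\top}N\xi\le\Bigl(\sum_ky_k|\xi_k|\Bigr)^2-\sum_ky_k^2\xi_k^2\le\rho\sum_k\xi_k^2,
\end{equation}
which is the asserted bound.

Suppose that equality holds throughout \eqref{eq:quad} for some $\xi\ne0$. Equality in \eqref{eq:concave} forces $\lambda_k=1/K$ for all $k$. Equality in the Cauchy--Schwarz step then makes all the $|\xi_k|$ equal, hence positive. So $N_{lk}=y_ly_k$ for all $l\ne k$, which requires equality in \eqref{eq:den} for every $k$. Conversely, for these parameters $N_{lk}=1/(eK-2)$ for $l\ne k$, and $N\one=\rho\one$.

2) For $l\ne k$ and $h\ge0$, \eqref{eq:cov} gives $0\le-C_{lk}(h)\le-C_{lk}(0)+\Exp[D_k^2]/2$. Using $a_l\le\lambda_l$, $x^2e^{-x}\le4e^{-2}$ and $\sqrt{\lambda_l\lambda_k}\le1/2$, we have
\[
 \frac{a_la_k\Exp[D_k^2]}{2}\le\frac{2\lambda_l\lambda_k}{e^2}\le\frac{\sqrt{\lambda_l\lambda_k}}{e^2}.
\]
Together with \eqref{eq:num} and \eqref{eq:den}, this places each off-diagonal correlation in $[-(1+e^{-1})y_ly_k,\,0]$. The argument for \eqref{eq:quad} now applies with the factor $1+e^{-1}$.
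\end{IEEEproof}

\begin{remark}
For $K=2$, part 1) says that the correlation coefficient is at least $-1/(2(e-1))$. This is the bound of \cite[Proposition~3]{JM20} without the hypothesis $G_1=G_2$. For any $K\ge2$ and weights $w_k\ge0$, we obtain
\[
 (1-\rho_K)\sum_kw_k^2\,\Var[A_k(0)]\le\Var\Bigl[\sum_kw_kA_k(0)\Bigr]\le\sum_kw_k^2\,\Var[A_k(0)].
\]
We do not claim that the constant in part 2) is sharp.
\end{remark}

\section{Numerical examples}\label{sec:examples}

The first example shows that the correlation of two AoIs can be stronger at a positive lag than at lag zero. Take two Poisson sources with $\lambda_1=\lambda_2=1/2$ and constant service times $0$ and $1$. Then $a_1=1/2$ and $a_2=1/(2e)$. Since $A_2(0)\ge1$, \eqref{eq:cov} becomes
\[
 C_{12}(h)=-\frac{2e}{e+1}-\frac{e}{e+1}\,h+\frac{h^2}{2},\qquad 0\le h\le1.
\]
The correlation coefficient is about $-0.169$ at $h=0$ and about $-0.200$ at $h=e/(e+1)$.

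Next, take $K$ Poisson sources with equal rates and service times $1/\lambda$. The correlation coefficient of two AoIs at one instant is $-1/(eK-2)$, which vanishes as $K\to\infty$. The combined effect does not vanish. The variance of $\sum_kA_k(0)$ is $1-\rho_K$ times its value for independent AoIs. This ratio is about $0.709$ for $K=2$ and $0.643$ for $K=10$, and tends to $1-1/e\approx0.632$.

\section{Conclusion}\label{sec:conclusion}

We have obtained a finite formula for the multi-time joint transform of the AoIs in a pushout server with marked Markovian arrivals and general service times. For Poisson inputs, we have derived the covariance functions, proved that the AoI processes are negatively associated, and found the sharp lower bound on the spectrum of their one-time correlation matrix. Two questions remain. One is whether the factor $1+e^{-1}$ in Proposition~\ref{prp:eig} can be removed. The other is which non-Poisson inputs give negatively associated AoIs at a single instant, since the proof of Theorem~\ref{thm:converse} observes the sources at different times.

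\appendices
\section{Proof of Lemma~\ref{lem:inverse}}

Inequalities between matrices or vectors are entrywise. Put
\[
 U=(zI-Q_0)^{-1}=\int_0^\infty e^{(Q_0-zI)y}\,\dd y,
\]
which is nonnegative with a positive diagonal. By \eqref{eq:Gamma},
\[
 \bigl(Q_k-\Gamma_k(z)\bigr)U=Q_k\int_{[0,\infty)}\int_0^xe^{(Q_0-zI)y}\,\dd y\,G_k(\dd x),
\]
and this matrix lies between $0$ and $Q_kU$. Hence $M_H(z)U=I-B$, where
\[
 B=\sum_{k\in\K\setminus H}Q_kU+\sum_{k\in H}\bigl(Q_k-\Gamma_k(z)\bigr)U,
 \qquad 0\le B\le(Q-Q_0)U.
\]
The matrix $(Q-Q_0)U$ has the same spectral radius as the nonnegative matrix $U(Q-Q_0)$. Since $Q\one=0$, the row sums of the latter are
\[
 U(Q-Q_0)\one=-UQ_0\one=\one-zU\one<\one.
\]
Thus $B$ has spectral radius less than one. Therefore $I-B$ is invertible, and so is $M_H(z)$.

\end{document}
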